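\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bc}{\bm{c}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Optimal Number of Fidelities in Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-fidelity bandit, each arm can be observed through several simulators, and the cheaper ones are less accurate. Work on best-arm identification has been guided by the idea that every arm has one optimal fidelity. We determine how many fidelities per arm a general identification problem can require at high confidence. The answer depends on the width $w$ of the problem, which bounds the number of arms involved in a minimal change that makes an answer wrong. Consider Gaussian problems in which each arm matters in one direction only, a class that contains all linear combinatorial objectives. In the worst case, using $s$ fidelities per arm multiplies the optimal cost by $\Theta\big((w^{1/s}-1)(1/s+s/\log w)\big)$, and the leading constant is one when $s\gg\sqrt{\log w}$. Hence $(1+o(1))\log(w)/y$ fidelities are necessary and sufficient to stay within a factor $(e^y-1)/y$ of the optimum. A logarithmic number suffices for every problem and every exponential family. It is already necessary for shortest paths with power-law costs, where we find the exact exponent of the loss. Near-optimal top-$k$ selection lies in between: one fidelity can lose a factor $\Theta(k)$, whereas three lose at most a factor $3$.
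\end{abstract}

\section{Introduction}

In pure exploration, a learner samples $K$ unknown distributions, called arms, until it can answer a question about their means with error probability at most $\delta$. It may have to name the best arm \cite{garivier2016}, a nearly best group of $k$ arms \cite{zhou2014}, or the best path or matching in a graph \cite{chen2014}. When samples come from a simulation, there are often $M$ versions of the simulator, called fidelities. Each has a known cost and a known bound on its bias \cite{kandasamy2016}. The learner must then decide which fidelities to use on each arm.

For best-arm identification (BAI), the literature has looked for a single \emph{optimal fidelity} per arm. Definitions of it were proposed in \cite{poiani2022,wang2023}. Poiani, Degenne, Kaufmann, Metelli and Restelli \cite{poiani2024} then found the exact cost complexity of multi-fidelity BAI as $\delta\to0$. They showed that, with two arms, the optimal allocation uses one fidelity per arm on almost every instance. They asked whether this sparsity persists in larger problems, and whether algorithms can benefit from it.

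Behind this lies a basic question about multi-fidelity methods. Is it enough to \emph{select} a simulator for each arm, or must several be \emph{combined}, and if so how many? We answer this question for general identification problems. Selecting is within a factor $2$ of optimal for BAI, but it can lose a factor polynomial in $K$ for other standard problems. The number of fidelities that must be combined is logarithmic in the worst case, however large $M$ is.

\paragraph{Contributions and organization of the paper}
Section~\ref{sec:back} defines the width of a problem and the complexity $C_s$ of solving it with $s$ fidelities per arm. Section~\ref{sec:law} contains our main result, the worst-case ratio between $C_s$ and the unrestricted complexity $C^*$ for one-sided Gaussian problems. We determine it up to universal constants for every width and every $s$, and we find its exact limit in the regime where it is bounded. We also give an upper bound for all problems and all exponential families. Section~\ref{sec:comb} studies shortest paths and near-optimal matroid bases. Section~\ref{sec:algo} shows, through a lower bound and a matching algorithm, that $C_s$ is the true asymptotic cost of strategies that concentrate on $s$ fidelities per arm. Table~\ref{tab:summary} lists the consequences for standard problems.

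\begin{table}[h]
\centering
\caption{Worst-case loss from limiting the number of fidelities per arm (Gaussian arms).}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Problem & Loss with one fidelity & Fidelities for a constant loss\\
\midrule
Best arm, top-$k$, matroid basis & at most $2$ & $1$\\
$\varepsilon$-optimal top-$k$ & $\Theta(k)$ & at most $3$\\
Shortest path with $K$ edges & $K^{\Theta(1)}$ & $\Theta(\log K)$\\
One-sided problems of width $w$ & exactly $w$ & $\Theta(\log w)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Additional related works}
The optimization problem that defines $C^*$ goes back to Chernoff \cite{chernoff1959}, and was developed for bandits in \cite{garivier2016,degenne2019}. Recent work gives a general cost-aware sampling rule, evaluated numerically on multi-fidelity BAI \cite{wangyou2026}, and an algorithm for game trees with two fidelities \cite{chenchen2026}. We know of no earlier trade-off between cost and number of fidelities in this model. Multilevel Monte Carlo \cite{giles2008} also uses logarithmically many levels, but its gain comes from coupling them. Here all samples are independent.

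Several of our tools are classical. Bounding a support by a number of linear constraints is standard in optimal design \cite{elfving1952}; see \cite{dette2009} for supports of discrimination designs. Rounding at the threshold $1/w$ is Hochbaum's method for set cover \cite{hochbaum1982}. Randomly shifted geometric grids come from search and bidding problems \cite{beck1970,chrobak2008}. The Lagrangian argument of Section~\ref{sec:pac} follows Ravi and Goemans \cite{ravi1996}, and our notion of width is close to that of \cite{chen2014}.

\section{Background}\label{sec:back}

We use the model of \cite{poiani2024}. The main symbols are listed in Appendix~\ref{app:table}. Pulling arm $a\in[K]$ at fidelity $m\in[M]$ costs $\lambda_m$ and returns an independent sample with mean $\mu_{a,m}$. The costs $0<\lambda_1<\dots<\lambda_M$ and the precisions $\xi_1>\dots>\xi_M=0$ are known, and
\[
|\mu_{a,m}-\mu_{a,M}|\le\xi_m\qquad\text{for all }a,m.
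\]
The distributions belong to a one-parameter canonical exponential family whose means form an open interval $\Theta$. Their Kullback--Leibler divergence is denoted by $d$. For Gaussian arms we take the variance to be $1/2$, so that $d(x,y)=(x-y)^2$. Another variance would multiply all the complexities below by the same factor.

An identification problem consists of a set $\mathcal D\subseteq\Theta^K$ known to contain $\bar{\bmu}=(\mu_{a,M})_{a}$, a finite set of answers, and for each answer $i$ the set $\Alt_i\subseteq\mathcal D$ on which $i$ is wrong. Several answers may be correct. A strategy samples adaptively, stops at a time $\tau_\delta$ and returns an answer $\hat\imath$. It is \emph{$\delta$-correct} if, on every instance, it returns a wrong answer with probability at most $\delta$. We write $\bm C(\tau_\delta)\in\R_+^{K\times M}$ for the costs it has paid on the arm--fidelity pairs, and $|\cdot|$ for the sum of the entries of an array.

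\paragraph{Allocations and their complexity}
One unit of cost spent on the pair $(a,m)$ gives the following amount of evidence against the hypothesis that arm $a$ has top-fidelity mean $z$:
\[
h_{a,m}(z)=\frac1{\lambda_m}\min_{z'\in\Theta,\ |z'-z|\le\xi_m}d(\mu_{a,m},z').
\]
This function is continuous, vanishes at $\mu_{a,M}$, and does not decrease as $z$ moves away from $\mu_{a,M}$. For an allocation $\bc\in\R_+^{K\times M}$, let
\[
\Phi_a(z)=\sum_m c_{a,m}h_{a,m}(z),\qquad
F_i(\bc,\bmu)=\inf_{\bm\theta\in\Alt_i}\sum_a\Phi_a(\theta_a).
\]
We call $\Phi_a$ the \emph{profile} of arm $a$. The allocation \emph{certifies} $i$ if $F_i(\bc,\bmu)\ge1$, which implies that $i$ is correct. It is \emph{$s$-sparse} if each row $\bc_a$ has at most $s$ non-zero entries. Define
\[
C_s(\bmu)=\min\{|\bc|:\ \bc\text{ is $s$-sparse and certifies some answer}\},\qquad C^*(\bmu)=C_M(\bmu).
\]
We only consider instances with $0<C^*(\bmu)<\infty$. Every $C_s(\bmu)$ is then finite, since the top fidelity alone can certify an answer. For BAI, homogeneity in $\bc$ shows that $C^*$ is the constant of \cite[Theorem 3.1]{poiani2024}.

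\paragraph{Width}
Let $i$ be a correct answer. A subset $\mathcal A$ of the closure of $\Alt_i$ in $\Theta^K$ is a \emph{reduction} if, for every $\bm\theta\in\Alt_i$, some $\bm\theta'\in\mathcal A$ has each coordinate $\theta'_a$ between $\mu_{a,M}$ and $\theta_a$. By monotonicity and continuity, the infimum in $F_i$ can be taken over $\mathcal A$.

An instance has \emph{width at most $w$} if every correct answer has a reduction whose points differ from $\bar{\bmu}$ in at most $w$ coordinates. This always holds with $w=K$. The instance is moreover \emph{one-sided} if, within each of these reductions, no arm is moved up at one point and down at another.

The main example is the following. Given a family $\mathcal F$ of subsets of $[K]$ and a tolerance $\varepsilon\ge0$, let $\mathcal D=\Theta^K$ and call $S^*\in\mathcal F$ correct if its total mean is within $\varepsilon$ of the maximum. Suppose $S$ beats $S^*$ by more than $\varepsilon$ at $\bm\theta$. It still does so if we keep only the increases on $S\setminus S^*$ and the decreases on $S^*\setminus S$. These problems are therefore one-sided. When $\varepsilon=0$, we can take $S$ adjacent to $S^*$ in the polytope $\mathrm{conv}(\mathcal F)$. Hence BAI, top-$k$ and matroid bases have width at most $2$, whereas paths and matchings can have width of order $K$.

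\paragraph{Additional notation}
Suppose a Gaussian arm is displaced by $x\ge0$ in a given direction $\pm$. We then view its profile as a function of $x$, and
\begin{equation}\label{eq:onset}
h_{a,m}(x)=\frac{(x-u_{a,m})_+^2}{\lambda_m},\qquad u_{a,m}=\xi_m\pm(\mu_{a,m}-\mu_{a,M})\ge0 .
\end{equation}
We call $u_{a,m}$ the \emph{onset}: fidelity $m$ is blind to smaller displacements. Logarithms are natural unless a base is shown.

\section{On the number of fidelities in pure exploration}\label{sec:law}

This section compares $C_s$ with $C^*$. The proofs are in Appendix~\ref{app:law}.

\subsection{The price of sparsity: a tight trade-off}

Let $\rho(w,s)$ be the supremum of $C_s(\bmu)/C^*(\bmu)$ over all one-sided Gaussian instances of width at most $w$. The supremum ranges over the problem, $K$, $M$, the costs, the precisions and the means. Define
\[
\Gamma(w,s)=\big(w^{1/s}-1\big)\Big(\frac1s+\frac{s}{\log w}\Big).
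\]

\begin{theorem}\label{thm:law}
For all integers $w\ge2$ and $s\ge1$,
\[
\tfrac18\,\Gamma(w,s)\le\rho(w,s)\le41\,\Gamma(w,s).
\]
Furthermore, $\rho(w,1)=w$, and $\rho(w,s)/\Gamma(w,s)\to1$ whenever $s^2/\log w\to\infty$.
\end{theorem}

Thus one fidelity per arm can lose a factor $w$, two can lose $\Theta(w^{1/2})$, three can lose $\Theta(w^{1/3})$, and no fixed number is enough. For $s\sim\alpha\log w$ the loss tends to $\alpha(e^{1/\alpha}-1)$. Since $\rho$ is non-increasing in $s$, we obtain the number of fidelities together with its leading constant.

\begin{corollary}
Fix $y>0$. As $w\to\infty$, the smallest $s$ such that $\rho(w,s)\le(e^y-1)/y$ is $(1+o(1))\log(w)/y$.
\end{corollary}

For instance, about $0.796\log w$ fidelities per arm are necessary and sufficient to pay at most twice the optimal cost.

\paragraph{Why several fidelities are needed}
An alternative that moves $j$ arms is refuted if each of them supplies evidence $1/j$. When $j$ is large, each arm may move very little, so that only an accurate fidelity detects the change. Few samples of that fidelity are needed, however. When $j$ is small, the displacement may be visible at a cheap fidelity, but much more evidence per arm is required. An arm that takes part in alternatives of many sizes can therefore need a different fidelity for each size.

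The hard problems in Theorem~\ref{thm:law} ask for the subset of arms with the largest total mean, net of a known fee that depends on its size. The ratio $C_s/C^*$ is continuous in $\bmu$, by inequality \eqref{eq:lip} below, so the loss is not confined to a null set of instances.

\paragraph{Why logarithmically many are enough}
Normalize the functions \eqref{eq:onset} to equal $1$ at the point where the profile reaches $1$. To the left of that point they are totally ordered. The profile is thus an integral over a chain of functions, and any upper Riemann sum with $s$ terms is an $s$-sparse profile that dominates it. An initial segment of the chain of length well below $1/w$ can be dropped, because at most $w$ arms move together. We cover the rest with a random grid. This rounding treats each arm separately, and it uses only the width and the directions of the problem.

\subsection{A bound for all problems and all exponential families}

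The logarithmic upper bound requires neither Gaussian arms nor one-sidedness.

\begin{theorem}\label{thm:general}
For every exponential family, every instance of width at most $w$ and every $s\ge1$,
\[
C_{2s}(\bmu)\le\Big(1+\frac1s\Big)\big((s+1)w\big)^{1/s}\,C^*(\bmu).
\]
If the instance is one-sided, the same bound holds for $C_s(\bmu)$, and $C_1(\bmu)\le w\,C^*(\bmu)$.
\end{theorem}

In particular, for $\epsilon\in(0,1/2]$, every identification problem can be solved within a factor $1+\epsilon$ of its optimal cost with $O(\epsilon^{-1}\log(K/\epsilon))$ fidelities per arm. Since $\mathcal D$ is arbitrary, this includes structured bandits.

\paragraph{Comparison to previous work}
The closest result is \cite[Theorem 3.2]{poiani2024}. It states that for BAI with $K=2$, outside a Lebesgue-null set of instances, every optimal allocation is $1$-sparse. Theorem~\ref{thm:general} gives $C_1\le2C^*$ for every $K$ and every instance, for BAI as well as for top-$k$ and matroid bases. We do not try to refine the factor $2$ for these particular problems. Theorem~\ref{thm:law} shows that a bound of this kind cannot hold uniformly in the width.

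\section{Sparsity in combinatorial identification}\label{sec:comb}

The extremal instances of Theorem~\ref{thm:law} use specially chosen costs and precisions. We now show that many fidelities are also needed for a standard problem with standard costs. We then give a class of wide problems for which three fidelities suffice. Arms are Gaussian throughout this section, and the proofs are in Appendix~\ref{app:comb}.

\subsection{Shortest paths: logarithmically many fidelities}

Numerical solvers often reach precision $\xi$ at a cost of order $\xi^{-\gamma}$. For an integer $\gamma\ge1$, call an instance \emph{$\gamma$-regular} if
\[
\lambda_m=2^{\gamma m}\ \ (m\le M),\qquad \xi_m=2^{-m}\ \ (m<M),\qquad |\mu_{a,m}-\mu_{a,M}|\le\xi_m/4 .
\]
The last condition says that the bias bounds are conservative. The learner does not know this.

\begin{theorem}\label{thm:path}
There is a constant $A_\gamma$, depending only on $\gamma$, such that the following hold.
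\begin{enumerate}
\item[(i)] Every $\gamma$-regular instance of width at most $w$, one-sided or not, satisfies
\[
C_s(\bmu)\le A_\gamma\,w^{\frac{\gamma}{(\gamma+2)s}}\,C^*(\bmu)\qquad\text{for all }s\ge1.
\]
\item[(ii)] For every $L\ge1$, there are a series-parallel acyclic graph with $K\in[2^{(\gamma+2)L},2^{(\gamma+2)L+1}]$ edges and mean edge lengths $\bar{\bmu}$ with the following property. For shortest path identification, every $\gamma$-regular instance with these top-fidelity means and $M\ge L$ satisfies
\[
C_s(\bmu)\ge\frac1{A_\gamma}\Big(\frac{s}{\log K}\Big)^{\gamma+2}K^{\frac{\gamma}{(\gamma+2)s}}\,C^*(\bmu)\qquad\text{for all }s\le L .
\]
\end{enumerate}
\end{theorem}

The exponents agree, so under power-law costs shortest paths are, up to logarithmic factors, the worst of all problems with $K$ arms. Keeping the loss bounded requires $s=\Omega(\log K)$. The cheap allocation in the proof spends the same amount on each of $L$ fidelities, with sample sizes that decrease geometrically. It has the shape of a multilevel Monte Carlo allocation, although no samples are coupled.

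\subsection{Near-optimal bases: three fidelities}\label{sec:pac}

Now let the tolerance be $\varepsilon>0$, as in the aggregate-regret version of top-$k$ selection \cite{zhou2014}. Many small errors can add up to $\varepsilon$, so the width can grow from $2$ to $2k$. A single fidelity is then no longer adequate, but the polytope keeps the required number bounded.

\begin{theorem}\label{thm:pac}
Consider the identification of an $\varepsilon$-optimal member of a family $\mathcal F$.
\begin{enumerate}
\item[(i)] If adjacent vertices of $\mathrm{conv}(\mathcal F)$ differ in at most $v$ coordinates, then $C_3(\bmu)\le(v+1)C^*(\bmu)$. In particular, $C_3(\bmu)\le3C^*(\bmu)$ for the bases of any matroid.
\item[(ii)] For every even $k$, there is an instance of $\varepsilon$-optimal top-$k$ selection with $K=2k$ and $M=2$ such that $C_1(\bmu)\ge\frac k{90}C^*(\bmu)$.
\end{enumerate}
\end{theorem}

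The order in (ii) is tight, because Theorem~\ref{thm:general} gives $C_1\le2kC^*$.

\section{The sparse plan-and-test algorithm}\label{sec:algo}

It remains to connect $C_s$ with adaptive strategies that do not know $\bmu$. A family of strategies indexed by $\delta$ \emph{concentrates on $s$ fidelities} at $\bmu$ if the cost paid outside the $s$ largest entries of each row of $\bm C(\tau_\delta)$ is $o(\log(1/\delta))$ in probability. Such a strategy may explore all fidelities. It may also choose the $s$ main ones adaptively and at random.

Algorithm~\ref{alg} is written for Gaussian arms. It follows the known pattern of estimating an instance and then verifying an answer on fresh samples \cite{karnin2016,chen2017}. Note that $F_i(\bc,\cdot)$ is defined for any table of means, and depends only on the entries in the support of $\bc$.

\begin{algorithm}[h]
\caption{Sparse Plan-and-Test}\label{alg}
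\begin{algorithmic}[1]
\FOR{$r=1,2,\dots$}
\STATE Set $\beta_r=\big(\sqrt{Ks/2}+\sqrt{\log(2^r/\delta)}\big)^2$.
\STATE \textbf{Pilot.} Draw $\lceil\sqrt{\beta_r}\rceil$ new samples of every pair, with empirical means $\hat{\bmu}$.
\STATE \textbf{Plan.} Among all answers $i$ and $s$-sparse $\bc$ with $F_i(\bc,\hat{\bmu})\ge1$, choose a pair minimizing $|\bc|$. If there is none with $|\bc|\le\beta_r$, go to the next round.
\STATE \textbf{Sample.} For each $(a,m)$ with $c_{a,m}>0$, draw $\big\lceil\max\{(\beta_r+\beta_r^{9/10})c_{a,m}/\lambda_m,\sqrt{\beta_r}\}\big\rceil$ new samples. Let $\tilde{\bmu}$ be their means and $\tilde{\bc}$ their costs.
\STATE \textbf{Test.} If $F_i(\tilde{\bc},\tilde{\bmu})>\beta_r$, stop and return $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:algo}
For any exponential family, every family of $\delta$-correct strategies that concentrates on $s$ fidelities at $\bmu$ satisfies
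\[
\liminf_{\delta\to0}\frac{\E_{\bmu}|\bm C(\tau_\delta)|}{\log(1/\delta)}\ge C_s(\bmu).
\]
For Gaussian arms, Algorithm~\ref{alg} is $\delta$-correct. At every instance it concentrates on $s$ fidelities, and the ratio above tends to $C_s(\bmu)$.
\end{theorem}

The proof is in Appendix~\ref{app:algo}. Taking $s=M$ removes the restriction on strategies. Every ratio $C_s/C^*$ in this paper is therefore, for Gaussian arms, a ratio of optimal asymptotic costs. Sparsity also benefits the stopping rule, whose threshold depends on $s$ and not on $M$.

\section{Conclusions}

We determined the worst-case trade-off between the cost of identification and the number of fidelities used on each arm. One fidelity is nearly enough for one-sided problems of small width. In general the number needed is logarithmic in the width, and shortest paths with power-law costs already require that many.

Our results have limits. They concern the regime $\delta\to0$, in which learning which fidelities to use has negligible cost. The sharp constant is proved only for one-sided Gaussian problems. The constants in Theorem~\ref{thm:path} are large, and we ran no experiments to see at what size the effect appears. Finally, we make no claim about the running time of the planning step, which depends on the problem. Theorem~\ref{thm:pac} shows that some wide problems need few fidelities, and it would be interesting to characterize them.

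\begin{thebibliography}{99}\small
\bibitem{beck1970} A. Beck and D. J. Newman. Yet more on the linear search problem. \emph{Israel Journal of Mathematics}, 8, 1970.
\bibitem{chen2017} L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. \emph{COLT}, 2017.
\bibitem{chenchen2026} P. Chen and X. Chen. Two-fidelity best-action identification for stochastic minimax tree. arXiv:2606.01708, 2026.
\bibitem{chen2014} S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. \emph{NeurIPS}, 2014.
\bibitem{chernoff1959} H. Chernoff. Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 30, 1959.
\bibitem{chrobak2008} M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. \emph{Algorithmica}, 50, 2008.
\bibitem{degenne2019} R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. \emph{NeurIPS}, 2019.
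\bibitem{dette2009} H. Dette and S. Titoff. Optimal discrimination designs. \emph{Annals of Statistics}, 37, 2009.
\bibitem{elfving1952} G. Elfving. Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics}, 23, 1952.
\bibitem{garivier2016} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{giles2008} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
\bibitem{hochbaum1982} D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. \emph{SIAM Journal on Computing}, 11, 1982.
\bibitem{kandasamy2016} K. Kandasamy, G. Dasarathy, J. Schneider, and B. P\'oczos. The multi-fidelity multi-armed bandit. \emph{NeurIPS}, 2016.
\bibitem{karnin2016} Z. Karnin. Verification based solution for structured MAB problems. \emph{NeurIPS}, 2016.
\bibitem{poiani2024} R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli, and M. Restelli. Optimal multi-fidelity best-arm identification. arXiv:2406.03033, 2024.
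\bibitem{poiani2022} R. Poiani, A. M. Metelli, and M. Restelli. Multi-fidelity best-arm identification. \emph{NeurIPS}, 2022.
\bibitem{ravi1996} R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. \emph{SWAT}, 1996.
\bibitem{wangyou2026} Q. Wang and W. You. Ranking-and-selection with multiple correct answers and non-answerable estimates. arXiv:2606.21889, 2026.
\bibitem{wang2023} X. Wang, Q. Wu, W. Chen, and J. C. S. Lui. Multi-fidelity multi-armed bandits revisited. \emph{NeurIPS}, 2023.
\bibitem{zhou2014} Y. Zhou, X. Chen, and J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. \emph{ICML}, 2014.
\end{thebibliography}

\appendix

\section{Table of symbols}\label{app:table}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$s$, $w$ & Number of fidelities allowed per arm, and width\\
$\bc$, $|\bc|$ & Allocation of costs, and its total\\
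$h_{a,m}$, $u_{a,m}$ & Evidence per unit of cost, and its onset\\
$\Phi_a$, $\Psi_a$ & Profile of arm $a$ before and after rounding\\
$C_s$, $C^*$ & Complexity with $s$ fidelities per arm, and without restriction\\
$\rho(w,s)$ & Worst ratio $C_s/C^*$ for one-sided Gaussian instances\\
$J(y)$ & $(e^y-1)/y=\int_0^1e^{vy}\,dv$\\
\bottomrule
\end{tabular}
\end{center}

\section{The price of sparsity: proofs and derivations}\label{app:law}

We start with two elementary facts.

\begin{lemma}\label{lem:trunc}
Let $\bc$ certify $i$, and let $\mathcal A$ be a reduction whose points move at most $w$ arms. Let $0\le\eta<1/w$. Suppose the profiles $\Psi_a$ of an allocation $\bc'$ satisfy
\[
\Psi_a(\theta_a)\ge\min\{\Phi_a(\theta_a),1\}-\eta\qquad\text{for all }a\text{ and all }\bm\theta\in\mathcal A .
\]
Then $\bc'/(1-w\eta)$ certifies $i$.
\end{lemma}
\begin{proof}
Let $S$ be the set of arms moved by $\bm\theta\in\mathcal A$. Since $\sum_{a\in S}\Phi_a(\theta_a)\ge1$, we also have $\sum_{a\in S}\min\{\Phi_a(\theta_a),1\}\ge1$. Hence $\sum_{a\in S}\Psi_a(\theta_a)\ge1-w\eta$.
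\end{proof}

\begin{lemma}\label{lem:basic}
If a row $\bc_a\in\R_+^M$ satisfies $p$ linear equations, then they are also satisfied by some $\bc'_a\in\R_+^M$ with $|\bc'_a|\le|\bc_a|$ and at most $p$ non-zero entries.
\end{lemma}
\begin{proof}
Minimize $|\bc'_a|$ subject to the equations, and take a basic optimal solution.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:law}}

The next lemma reduces rounding to the choice of a random grid.

\begin{lemma}\label{lem:grid}
Let $0<\eta<1/w$. Let $0<t_1<\dots<t_{s+1}$ be random numbers with $t_1\le\eta$ and $t_{s+1}\ge1$. Suppose that, for every measurable $\kappa\ge0$,
\begin{equation}\label{eq:grid}
\E\sum_{k=1}^s(t_{k+1}-t_k)\kappa(t_k)\le B\int_0^\infty\kappa(t)\,dt .
\end{equation}
Then $\rho(w,s)\le B/(1-w\eta)$.
\end{lemma}
\begin{proof}
Let $\bc$ attain $C^*$ and fix a one-sided reduction for the answer it certifies. Zero rows are left unchanged. Consider an arm with a non-zero row, and drop the index $a$ from $c_{a,m}$, $h_{a,m}$ and $\Phi_a$. We use the form \eqref{eq:onset} in the direction in which this arm moves. Let $X>0$ satisfy $\Phi(X)=1$.

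List the fidelities with $c_mh_m(X)>0$ by increasing onset. The others contribute nothing to $\Phi$ on $[0,X]$. In this order, cut $[0,1)$ into consecutive intervals $I_m$ of lengths $c_mh_m(X)$. For $t\in I_m$, set
\[
g_t(x)=\frac{h_m(x)}{h_m(X)}=\Big(\frac{(x-u_m)_+}{X-u_m}\Big)^2,\qquad\kappa(t)=\frac1{h_m(X)},
\]
and set $\kappa(t)=0$ for $t\ge1$. Then $\int_0^\infty\kappa\le|\bc_a|$. For $x\in[0,X]$ we have $\Phi(x)=\int_0^1g_t(x)\,dt$ and $0\le g_t(x)\le1$. Moreover $g_t(x)$ is non-increasing in $t$, because $(x-u)_+/(X-u)$ is non-increasing in $u<X$.

Now define
\[
\Psi=\sum_{k\le s:\ t_k<1}(t_{k+1}-t_k)\,g_{t_k}.
\]
This is the profile of a row with at most $s$ non-zero entries and total cost $\sum_{k\le s}(t_{k+1}-t_k)\kappa(t_k)$. By \eqref{eq:grid}, some realization of the grid has cost at most $B|\bc_a|$. For every realization and every $x\le X$,
\[
\Psi(x)\ge\int_{t_1}^1g_t(x)\,dt\ge\Phi(x)-\eta .
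\]
For $x>X$ we have $\Psi(x)\ge\Psi(X)\ge1-\eta$. We round every arm in this way and apply Lemma~\ref{lem:trunc}.
\end{proof}

Put $y=\log(w)/s$, so that $\Gamma(w,s)=J(y)(1+y/s)$. For $s=1$, Theorem~\ref{thm:general} gives $\rho(w,1)\le w\le2\Gamma(w,1)$. Assume from now on that $s\ge2$, and let $U$ be uniform on $[0,1]$.

\paragraph{A shifted grid}
Take $\eta=1/(sw)$, $R=\eta^{-1/(s-1)}$ and $t_k=\eta R^{k-1-U}$. Then $t_1\le\eta$ and $t_{s+1}\ge1$. The variable $t_k$ has density $1/(t\log R)$ on $[\eta R^{k-2},\eta R^{k-1}]$, and $t_{k+1}-t_k=(R-1)t_k$. These intervals do not overlap, so \eqref{eq:grid} holds with $B=J(\log R)$.

We have $\log R=y+\zeta$ with $\zeta=(y+\log s)/(s-1)$. The integral form of $J$ gives $J(y+\zeta)\le e^\zeta J(y)$. Hence
\[
\rho(w,s)\le\frac{s}{s-1}\,e^{\zeta}\,\Gamma(w,s).
\]
If $s^2>\log w$, then $y<s$ and $\zeta\le3$, so the prefactor is at most $2e^3<41$. If $s^2/\log w\to\infty$, then $s\to\infty$ and $\zeta\to0$, so the prefactor tends to $1$.

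\paragraph{A stretched grid}
Suppose that $s^2\le\log w$. Here we randomize the ratio of the grid as well, and shorten its first steps. Take $\eta=1/(2w)$, $R=e\,\eta^{-1/s}$ and
\[
t_1=\eta e^{U-1},\qquad t_{k+1}=\frac{k}{s}\,Re^{U}\,t_k\quad(1\le k\le s).
\]
Since $s!/s^s\ge e^{1-s}$, we have $t_{s+1}\ge\eta e^{-1}R^se^{1-s}=1$.

Write $\log t_k=\alpha_k+kU$ with $\alpha_k$ deterministic. We have $R\ge w^{1/s}\ge e^s$, and $e^k/k\le e^s/s$ for $1\le k\le s$. Therefore $\alpha_{k+1}-\alpha_k=\log(Rk/s)\ge k$. So the grid is increasing, and the intervals $W_k=[e^{\alpha_k},e^{\alpha_k+k}]$ do not overlap. The variable $t_k$ has density $1/(kt)$ on $W_k$, whence
\[
\E\big[(t_{k+1}-t_k)\kappa(t_k)\big]\le\frac{eRk}{s}\,\E[t_k\kappa(t_k)]=\frac{eR}{s}\int_{W_k}\kappa .
\]
Thus \eqref{eq:grid} holds with $B=eR/s$. As $s\ge2$ and $w^{1/s}\ge e^2$, we obtain
\[
\rho(w,s)\le\frac{2e^2(2w)^{1/s}}{s}\le25\,\frac{w^{1/s}-1}{s}\le25\,\Gamma(w,s).
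\]
This completes the proof of the upper bounds.

\subsection{Proof of the lower bounds in Theorem~\ref{thm:law}}

Fix integers $w\ge j_1>\dots>j_L\ge1$ and prices $\kappa_1,\dots,\kappa_L>0$. Put $t_0=0$ and $t_i=1/j_i$, and define
\[
V=\sum_{i=1}^L\kappa_i(t_i-t_{i-1}),\qquad
V_s=\min\Big\{\sum_{i=1}^L\kappa_iz_i:\ z\in\R_+^L,\ \|z\|_0\le s,\ \sum_{l\le i}z_l\ge t_i\ \ \forall i\Big\}.
\]

\begin{lemma}\label{lem:hard}
$\rho(w,s)\ge V_s/V$.
\end{lemma}
\begin{proof}
Let $\epsilon>0$ be small and $x_i=1-\epsilon^i$ for $0\le i\le L$. Take $M=L$. In this proof only, we number the fidelities from the most to the least accurate. Fidelity $i$ has precision $x_{i-1}$ and cost $\kappa_i\epsilon^{2(i-1)}$. These costs are correctly ordered when $\epsilon$ is small. All means are $0$. By \eqref{eq:onset},
\begin{equation}\label{eq:steps}
h_{a,i}(x)=0\ \text{ for }0\le x\le x_{i-1},\qquad
\frac{(1-\epsilon)^2}{\kappa_i}\le h_{a,i}(x)\le\frac1{\kappa_i}\ \text{ for }x_i\le x\le1 .
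\end{equation}

The problem is to find a set $S\subseteq[K]$ with $|S|\in\{0,j_1,\dots,j_L\}$ that maximizes $\sum_{a\in S}\theta_a-\varphi(|S|)$, where $\varphi(0)=0$ and $\varphi(j_i)=j_ix_i$. We take $\mathcal D=\R^K$. The only correct answer is $\emptyset$. A reduction consists of the non-negative vectors that, for some $i$, are supported in a set of $j_i$ arms and have sum at least $j_ix_i$. The instance is thus one-sided, with width at most $w$.

Let every arm spend $\kappa_i(t_i-t_{i-1})/(1-\epsilon)^2$ on fidelity $i$, for each $i$. The common profile $\Phi$ is convex and non-decreasing, and $\Phi(x_i)\ge t_i$ by \eqref{eq:steps}. By Jensen's inequality, each point of the reduction receives evidence at least $j_i\Phi(x_i)\ge1$. Hence $C^*\le KV/(1-\epsilon)^2$.

Conversely, let $\bc$ be $s$-sparse and certify $\emptyset$. For each $i$, fewer than $j_i$ arms have $\Phi_a(x_i)<t_i$. Otherwise, moving $j_i$ of them to $x_i$ would give evidence less than $1$. So at least $K-\sum_ij_i$ arms satisfy $\Phi_a(x_i)\ge t_i$ for all $i$. For such an arm, \eqref{eq:steps} shows that $z_i=c_{a,i}/\kappa_i$ is feasible in the definition of $V_s$, and so $|\bc_a|\ge V_s$. Hence $C_s\ge(K-\sum_ij_i)V_s$. Let $K\to\infty$ and $\epsilon\to0$.
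\end{proof}

\paragraph{One fidelity}
Take $(j_1,j_2)=(w,1)$ and $\kappa_1=w$. Then $V_1=w$ and $V\le1+\kappa_2$. Letting $\kappa_2\to0$ gives $\rho(w,1)\ge w$.

\paragraph{Several fidelities}
Take $\kappa_i=j_i$. Let $z$ be feasible for $V_s$, with support $i_1<\dots<i_p$. Then $p\le s$ and $i_1=1$. The support cuts $[L]$ into blocks $\{i_k,\dots,e_k\}$, where $e_k=i_{k+1}-1$ for $k<p$, $e_p=L$ and $e_0=0$. The constraints give $z_{i_1}+\dots+z_{i_k}\ge t_{e_k}$. Since the prices decrease, summation by parts yields
\begin{equation}\label{eq:blocks}
\sum_i\kappa_iz_i\ge\sum_{k=1}^pj_{i_k}(t_{e_k}-t_{e_{k-1}})\ge\sum_{k=1}^p\Big(\frac{j_{i_k}}{j_{e_k}}-1\Big).
\end{equation}
Write $r=w^{1/s}$. We use two sequences $(j_i)$.

First, suppose $r>3$, let $q=\lfloor r\rfloor$, and take $(q^s,q^{s-1},\dots,1)$. There are $s+1$ terms, so some block contains two of them, and $V_s\ge q-1$. Also $V\le s+1$. Therefore
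\begin{equation}\label{eq:lb1}
\rho(w,s)\ge\frac{r-2}{s+1}\ge\frac{r-1}{4s}.
\end{equation}

Second, for any $r$, take $(w,w-1,\dots,1)$. Then $V=\sum_{j\le w}1/j\le1+\log w$. The numbers $j_{e_k}$ with $k<p$ are distinct integers that are at least $2$. Hence
\[
\prod_{k=1}^p\frac{j_{i_k}}{j_{e_k}}=w\prod_{k<p}\frac{j_{e_k}-1}{j_{e_k}}\ge\frac wp\ge\frac ws .
\]
Add $s-p$ ratios equal to $1$ in \eqref{eq:blocks} and apply the arithmetic--geometric mean inequality. This gives
\begin{equation}\label{eq:lb2}
\rho(w,s)\ge\frac{s\,(s^{-1/s}r-1)}{1+\log w}.
\end{equation}

If $r\le3$, then $\Gamma(w,s)\le2+2/\log3<8$, and $\rho\ge1$ suffices. If $r>3$, we use $s^{-1/s}\ge2/3$ and $\log w\ge1$ to bound \eqref{eq:lb2} below by $s(r-1)/(4\log w)$. Averaging this with \eqref{eq:lb1} gives $\rho\ge\Gamma/8$.

Finally, let $s^2/\log w\to\infty$. Then $s\to\infty$ and $\Gamma(w,s)/J(y)\to1$, where $y=\log r$. By passing to subsequences, we may assume that $y\to0$ or that $y$ is bounded away from $0$. In the first case, $J(y)\to1$ while $\rho\ge1$. In the second case $w\to\infty$, and the right side of \eqref{eq:lb2} divided by $J(y)$ equals
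\[
\frac{s^{-1/s}r-1}{r-1}\cdot\frac{\log w}{1+\log w},
\]
which tends to $1$. Thus $\liminf\rho/\Gamma\ge1$, which completes the proof of Theorem~\ref{thm:law}.

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\bc$ attain $C^*$. Set $\eta=1/((s+1)w)$ and $R=\eta^{-1/s}$. Fix an arm $a$. On each side of $\mu_{a,M}$, and for each $k\in\{0,\dots,s-1\}$, mark the nearest point at which $\Phi_a=\eta R^k$, if there is one. By Lemma~\ref{lem:basic}, there is a row of no larger cost, with at most $2s$ non-zero entries, whose profile $\Psi_a$ agrees with $\Phi_a$ at the marked points.

Suppose $\Phi_a(z)\ge\eta$, and let $k\le s-1$ be the largest index with $\eta R^k\le\Phi_a(z)$. By continuity, the corresponding marked point exists and lies between $\mu_{a,M}$ and $z$. Therefore
\[
R\,\Psi_a(z)\ge\eta R^{k+1}\ge\min\{\Phi_a(z),1\}.
\]
It follows that $R\Psi_a\ge\min\{\Phi_a,1\}-\eta$ everywhere. Lemma~\ref{lem:trunc} gives $C_{2s}\le RC^*/(1-w\eta)$, which is the claimed bound. In the one-sided case, only one side has to be marked, so $s$ non-zero entries suffice.

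For the last claim, mark on the relevant side of each arm only the nearest point at which $\Phi_a=1/w$, if there is one. Lemma~\ref{lem:basic} gives a $1$-sparse allocation $\bc'$. Each point $\bm\theta$ of the reduction has an arm with $\Phi_a(\theta_a)\ge1/w$. For that arm, $\Psi_a(\theta_a)\ge1/w$ as well. So $w\bc'$ certifies the same answer. \qed

\section{Combinatorial identification: proofs and derivations}\label{app:comb}

\subsection{Proof of Theorem~\ref{thm:path}}

Let $b=2^\gamma$ and $q=4b\ge8$. We describe a row by its counts $n_m=c_m/b^m$. In either direction its profile is $\Phi(x)=\sum_mn_m(x-u_m)_+^2$, where regularity gives
\[
\tfrac34\,2^{-m}\le u_m\le\tfrac54\,2^{-m}\quad(m<M),\qquad u_M=0 .
\]
In particular, $u_m$ decreases with $m$.

\paragraph{Part (i)}
Take an allocation attaining $C^*$, and consider a row of total cost $c>0$. Let $m_0$ be the point of $[M]$ closest to $\lfloor\log_qc\rfloor$. Put $\ell=\lceil\log_q(8qw)\rceil\le\log_qw+3$ and $m_1=\min\{M,m_0+\ell\}$. We modify the row in three steps, none of which depends on the direction.

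\emph{Cheap fidelities.} If $m_0>1$, then $q^{m_0}\le c$. Delete the fidelities $m<m_0$ and add a count $16\cdot4^{m_0}$ at fidelity $m_0$. This costs $16q^{m_0}\le16c$. The deleted terms vanish for $x\le\frac32\,2^{-m_0}$, and the added term is at least $1$ for larger $x$. So $\min\{\Phi,1\}$ does not decrease.

\emph{Accurate fidelities.} If $m_1<M$, then $c<q^{m_0+1}$. Let $N=\sum_{m>m_1}n_m\le cb^{-m_1}$. Delete the fidelities $m>m_1$ and add a count $2N$ at fidelity $m_1$, at a cost of at most $2c$. The deleted terms sum to at most
\[
Nx^2\le2N(x-u_{m_1})_+^2+2Nu_{m_1}^2 .
\]
Since $2Nu_{m_1}^2\le4cq^{-m_1}\le4q^{1-\ell}\le1/(2w)$, the profile decreases by at most $1/(2w)$.

\emph{Grouping.} The row now costs at most $19c$ and is supported on at most $\ell+1$ consecutive fidelities. Split them into at most $s$ consecutive groups, each of size at most $\ell/s+1$. Move the counts of each group to its most accurate member. The profile does not decrease, and the cost is multiplied by at most $b^{\ell/s}\le b^3w^{\gamma/((\gamma+2)s)}$.

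Lemma~\ref{lem:trunc} with $\eta=1/(2w)$ now proves (i), with the constant $38b^3$.

\paragraph{Part (ii)}
The graph has a main path of $n=q^L$ edges from the source to the sink, with arbitrary mean lengths. For each level $\ell\in[L]$, cut this path into consecutive blocks of $q^\ell$ edges. For each block, add a bypass edge between its endpoints, whose mean length exceeds that of the block by
\[
\Delta_\ell=6\,q^\ell2^{-\ell}.
\]
The blocks are nested, so the graph is series-parallel. It has between $n$ and $2n$ edges. The main path is the unique shortest path. It ceases to be shortest exactly when some bypass becomes shorter than its block. A reduction therefore consists of the following moves: for some block, of level $\ell$, lengthen its edges and shorten its bypass by a total of at least $\Delta_\ell$.

\emph{Upper bound on $C^*$.} For each $\ell\in[L]$, give each main edge a count $b^{-\ell}$ at fidelity $\ell$. Give each bypass of level $\ell$ a count $4^\ell$ at fidelity $\ell$. The total cost is $2nL$.

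The onsets of fidelity $\ell$ are at most $2\cdot2^{-\ell}$. In a move of level $\ell$, either the bypass moves by at least $3\cdot2^{-\ell}$, or the edges of the block do so on average. In the first case the evidence is at least $4^\ell4^{-\ell}=1$. In the second it is at least $q^\ell b^{-\ell}4^{-\ell}=1$, by Jensen's inequality. So $C^*\le2nL$.

\emph{Lower bound on $C_s$.} Let $\bc$ be $s$-sparse and certify the main path. Put $y=L/s\ge1$ and $g=\lfloor y\rfloor-1$. Let $k$ be the integer with $16y\le2^k<32y$.

For a main edge $a$ and a level $\ell$, call the pair $(a,\ell)$ \emph{free} if $c_{a,m}=0$ for all $m$ with $\ell-k<m\le\ell-k+g$. Each fidelity used by $a$ prevents at most $g$ levels from being free. So each main edge has at least $L-sg\ge s$ free levels, and at least a fraction $1/y$ of the $nL$ pairs are free. Define also
\[
z_{a,\ell}=\sum_{m>\ell-k+g}c_{a,m}\,b^{\ell-k+g-m},\qquad\bar z=\frac{2y|\bc|}{nL}.
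\]
Since $b\ge2$, we have $\sum_\ell z_{a,\ell}\le|\bc_a|$. By Markov's inequality, at most a fraction $1/(2y)$ of the pairs have $z_{a,\ell}>\bar z$. By averaging, there are a level $\ell$ and a block of that level containing a set $D$ of at least $q^\ell/(2y)$ edges such that, for all $a\in D$, the pair $(a,\ell)$ is free and $z_{a,\ell}\le\bar z$.

Lengthen each edge of $D$ by $x=\Delta_\ell/|D|$. This is a move in the reduction. We have $x\le12y\,2^{-\ell}\le\frac34\,2^{k-\ell}$, so the fidelities $m\le\ell-k$ give no evidence. The next $g$ fidelities are unused on $D$. Hence
\[
1\le x^2\sum_{a\in D}\ \sum_{m>\ell-k+g}c_{a,m}b^{-m}
\le\frac{\Delta_\ell^2}{|D|}\,\bar z\,b^{k-\ell-g}
\le72\,y\,\bar z\,b^{k-g}
=\frac{144\,y^2b^{k-g}|\bc|}{nL}.
\]
Using $b^g\ge b^{y-2}$ and $b^k\le(32y)^\gamma$, we obtain
\[
\frac{C_s}{C^*}\ge\frac{2^{\gamma L/s}}{288\cdot2^{7\gamma}\,(L/s)^{\gamma+2}}.
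\]
To conclude, note that $L\le\log K$ and $2^{\gamma L/s}\ge\frac12K^{\gamma/((\gamma+2)s)}$. \qed

\subsection{Proof of Theorem~\ref{thm:pac}}

\paragraph{Part (i)}
Let $\bc$ attain $C^*$ and certify $S^*$. Let $x_a\ge0$ denote a downward displacement if $a\in S^*$, and an upward one otherwise. The advantage of $S\in\mathcal F$ over $S^*$ is then
\[
G(S,x)=\sum_{a\in S}\mu_{a,M}-\sum_{a\in S^*}\mu_{a,M}+\sum_{a\in S\sd S^*}x_a .
\]
Certifying $S^*$ means that
\begin{equation}\label{eq:pac}
G(S,x)>\varepsilon\quad\Longrightarrow\quad\sum_{a\in S\sd S^*}\Phi_a(x_a)\ge1 .
\end{equation}
We ignore the arms that lie in no set $S\sd S^*$. By \eqref{eq:pac}, all other arms have non-zero rows.

Put $\eta=1/(v+1)$ and let $X_a$ satisfy $\Phi_a(X_a)=\eta$. For $\beta>0$, let $x_a(\beta)$ maximize $\beta x-\Phi_a(x)$ on $[0,X_a]$. The derivative of $\Phi_a$ is continuous, and strictly increasing where it is positive. So $x_a(\beta)$ is unique and continuous in $\beta$. Define
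\[
I(S,\beta)=\sum_{a\in S\sd S^*}\Phi_a(x_a(\beta)),
\]
and call $S$ \emph{$\beta$-optimal} if it maximizes $\beta G(S,x(\beta))-I(S,\beta)$ over $\mathcal F$. This objective is affine in the indicator vector of $S$. The $\beta$-optimal sets are thus the vertices of a face of $\mathrm{conv}(\mathcal F)$, and they are connected by edges. Along an edge, $I(\cdot,\beta)$ changes by at most $v\eta=1-\eta$.

\emph{Case 1: for some $\beta$, a $\beta$-optimal set $S_0$ has $I(S_0,\beta)\in[\eta,1)$.} By \eqref{eq:pac}, $G(S_0,x(\beta))\le\varepsilon$. Apply Lemma~\ref{lem:basic} to each row, preserving three quantities: the value of the profile at $x_a(\beta)$, its derivative there, and its value at $X_a$. The new profile $\Psi_a$ is convex, so $x_a(\beta)$ also maximizes $\beta x-\Psi_a(x)$ on $[0,X_a]$, with the same maximum.

Suppose $G(S,x)>\varepsilon$. If $x_a>X_a$ for some $a\in S\sd S^*$, then $\Psi_a(x_a)\ge\eta$. Otherwise,
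\[
\beta G(S,x)-\sum_{a\in S\sd S^*}\Psi_a(x_a)\le\beta G(S_0,x(\beta))-I(S_0,\beta)\le\beta\varepsilon-\eta .
\]
In both situations the new evidence is at least $\eta$. The new allocation, multiplied by $v+1$, therefore certifies $S^*$.

\emph{Case 2: there are no such $\beta$ and $S_0$.} An edge cannot lead from $I<\eta$ to $I\ge1$. So, for each $\beta$, either all $\beta$-optimal sets have $I<\eta$, or all have $I\ge1$. Each of these two properties holds on an open set of values of $\beta$. Indeed, $I$ is continuous, and sets that are optimal close enough to $\beta$ are optimal at $\beta$. The first property holds for small $\beta$, because $\Phi_a(x_a(\beta))\le\beta X_a$. By connectedness, it holds for all $\beta>0$.

For large $\beta$ we have $x(\beta)=X$, and a $\beta$-optimal set maximizes $G(\cdot,X)$. Since this set has $I<1$, \eqref{eq:pac} gives $G(S,X)\le\varepsilon$ for all $S$. Thus $G(S,x)>\varepsilon$ forces $x_a>X_a$ for some $a\in S\sd S^*$. It suffices to preserve the value of each profile at $X_a$, using Lemma~\ref{lem:basic}, and to multiply by $v+1$.

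For a matroid, adjacent bases differ by one exchange, so $v=2$.

\paragraph{Part (ii)}
Let $\varepsilon=1$, $\xi_1=1+1/k$, $\lambda_1=1/(2k^3)$ and $\lambda_2=1$. At both fidelities, $k$ arms have mean $1$ and $k$ arms have mean $-1$. The first group is the only correct answer. A reduction consists of the moves in which, for some $j\in[k]$, $j$ arms of each group move towards the other group by a total of at least $2j+1$.

Give every arm the profile
\[
\Phi(x)=\frac2k\,x^2+k^2\Big(x-1-\frac1k\Big)_+^2 ,
\]
at a total cost of $5$. By Jensen's inequality, a move receives evidence at least $2j\,\Phi(1+1/(2j))$. This is at least $1$, by the first term if $j\ge k/4$ and by the second term otherwise. So $C^*\le5$.

Now take a $1$-sparse certifying allocation. Suppose $k/2$ arms of each group do not use fidelity $2$. Moving each of them by $1+1/k$ is a move with $j=k/2$ that receives no evidence, which is impossible. So more than $k/2$ arms use fidelity $2$, and only that fidelity. Moving one such arm by $3$ shows that it has $c_{a,2}\ge1/9$. Hence $C_1\ge k/18$. \qed

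\section{Algorithm analysis}\label{app:algo}

We prove Theorem~\ref{thm:algo}. Write $\Lambda=\log(1/\delta)$.

\subsection{Lower bound}

An average of sparse allocations need not be sparse, so we apply the usual change of measure in probability rather than in expectation. Consider a sequence $\delta\to0$ along which $\E_{\bmu}|\bm C(\tau_\delta)|/\Lambda$ has a finite limit. The variables $\bm X_\delta=\bm C(\tau_\delta)/\Lambda$ are tight. Along a subsequence, $(\bm X_\delta,\hat\imath)$ converges in law to some $(\bm X,I)$. The mass outside the $s$ largest entries of each row is a continuous function, so $\bm X$ is almost surely $s$-sparse.

Fix an answer $i$ and $\bm\theta\in\Alt_i$. Let $\mu'_{a,m}$ attain the minimum that defines $h_{a,m}(\theta_a)$. Then $\bmu'$ is a multi-fidelity instance with top-fidelity means $\bm\theta$, at which $i$ is wrong. Let $Z$ be the log-likelihood ratio of $\bmu$ against $\bmu'$ at time $\tau_\delta$. For every $\epsilon>0$,
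\[
\Prob_{\bmu}\big(\hat\imath=i,\ Z\le(1-\epsilon)\Lambda\big)\le e^{(1-\epsilon)\Lambda}\,\Prob_{\bmu'}(\tau_\delta<\infty,\ \hat\imath=i)\le\delta^{\epsilon}.
\]
The difference $Z-\sum_{a,m}C_{a,m}(\tau_\delta)h_{a,m}(\theta_a)$ is a stopped martingale whose increments have bounded conditional variance. Its second moment is $O(\E_{\bmu}\tau_\delta)=O(\Lambda)$, so it is $o(\Lambda)$ in probability. By the portmanteau theorem,
\[
\Prob\Big(I=i,\ \sum_{a,m}X_{a,m}h_{a,m}(\theta_a)<1-2\epsilon\Big)=0 .
\]
Let $\epsilon\to0$ and let $\bm\theta$ range over a countable dense subset of $\Alt_i$. This shows that $\bm X$ almost surely certifies $I$. Hence $|\bm X|\ge C_s(\bmu)$ almost surely, and Fatou's lemma gives the claim.

\subsection{Correctness}

Condition on everything up to the planning step of round $r$, and suppose that the planned answer $i$ is wrong. Taking $\bm\theta=\bar{\bmu}$ in the definition of $F_i$ gives
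\[
F_i(\tilde{\bc},\tilde{\bmu})\le\sum_{a,m:\ c_{a,m}>0}\frac{\tilde c_{a,m}}{\lambda_m}(\tilde\mu_{a,m}-\mu_{a,m})^2 .
\]
The right side has the law of $\|Y\|^2/2$, where $Y$ is a standard Gaussian vector of dimension at most $Ks$. Gaussian concentration gives $\Prob(\|Y\|>\sqrt{Ks}+\sqrt{2x})\le e^{-x}$. So round $r$ returns a wrong answer with probability at most $\delta2^{-r}$. These probabilities sum to at most $\delta$.

\subsection{Expected cost}

For Gaussian arms, $h_{a,m}(z)=(|z-\mu_{a,m}|-\xi_m)_+^2/\lambda_m$. Suppose two tables $\bmu'$ and $\bmu''$ differ by at most $\epsilon$ on the support of $\bc$. The triangle inequality for a weighted Euclidean norm gives
\begin{equation}\label{eq:lip}
\Big|\sqrt{F_i(\bc,\bmu')}-\sqrt{F_i(\bc,\bmu'')}\Big|\le\epsilon\sqrt{|\bc|/\lambda_1}.
\end{equation}
Below, constants may depend on the instance, but not on $r$ or $\delta$.

Let $\epsilon_r=\beta_r^{-1/5}$, and let $\mathcal E_r$ be the event that all empirical means of round $r$ are within $\epsilon_r$ of their expectations. Each of them uses at least $\sqrt{\beta_r}$ new samples. Given that the round starts, $\mathcal E_r$ therefore fails with probability at most $p_r=4KM\exp(-\beta_r^{1/10})$.

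Take $\delta$ small and suppose that $\mathcal E_r$ holds. By \eqref{eq:lip}, an allocation attaining $C_s(\bmu)$ becomes admissible in the planning step once it is multiplied by $1+O(\epsilon_r)$. Hence the planned allocation satisfies $|\bc|\le(1+O(\epsilon_r))C_s(\bmu)\le\beta_r$. Applying \eqref{eq:lip} again gives $F_i(\bc,\tilde{\bmu})\ge1-O(\epsilon_r)$. Therefore
\[
F_i(\tilde{\bc},\tilde{\bmu})\ge(\beta_r+\beta_r^{9/10})\big(1-O(\beta_r^{-1/5})\big)>\beta_r ,
\]
and the algorithm stops.

On $\mathcal E_1$, the total cost is thus at most $(1+o(1))C_s(\bmu)\Lambda$. Only $O(\sqrt\Lambda)$ of it is spent outside the support of $\bc$. Since $p_1\to0$, the algorithm concentrates on $s$ fidelities.

In all cases, round $r$ costs $O(\beta_r^2)$, and round $r+1$ starts with probability at most $p_r$. The rest of the expected cost is therefore $O\big(\sum_{r\ge1}p_r\beta_{r+1}^2\big)$. This tends to $0$, because $\beta_r$ is of order $r+\Lambda$. Together with the lower bound, this proves Theorem~\ref{thm:algo}. \qed

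\end{document}
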